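# The Sample Complexity of Learning the Noise in Population Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

In noisy population recovery we observe samples from an unknown distribution on $k$ strings of $n$ bits, after each coordinate has been flipped at its own unknown rate. We ask how many samples are needed to learn the rates themselves. They are not fully identifiable: if the error is the sum of the $s$-th powers of the coordinate errors, then no number of samples brings it below order $\log k$. We show that this limit can be reached for every $s>0$, and we find the optimal exponent of $k$ in the number of samples. It is $1/2$ for $s\ge2$, it is $1$ for $1\le s<2$, and it is $2/s$ for $s<1$. In particular, the noise can be learned long before most of the population has been seen. For $s=2$ we find the optimal error up to a constant factor for every sample size.

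## 1 Introduction

Suppose that a registry answers each request for data by choosing a random record and flipping some of its bits. As a further precaution, it keeps the flipping rates secret. How many requests does this secret survive? An observer could first reconstruct the records and then compare them with the answers, but this requires seeing most of the records. It is natural to ask whether the noise gives itself away sooner.

This is the setting of population recovery, introduced by Dvir et al. [DRWY12]. There is an unknown distribution $\pi$ on a set $V\subseteq\{0,1\}^n$ of size at most $k$, and a vector $\vec\mu\in[\mu,1]^n$ of noise parameters, where $\mu\in(0,1)$ is a constant. A sample from the noisy distribution $\sigma(\pi,\vec\mu)$ is generated in two steps:

- Draw a hidden string $v$ from $\pi$.
- Flip each bit $v_i$ independently with probability $(1-\mu_i)/2$.

For known noise, the works [WY16; LZ15; DST16] led to a polynomial time algorithm for recovering $\pi$. Sharp sample bounds for unrestricted support were given in [DOS20; PSW17]. Lovett and Zhang [LZ17] considered unknown noise. Their central step uses quasi-polynomially many samples to list $n^{\log k}(k/\varepsilon)^{O(\log^2k)}$ vectors, one of which is $\varepsilon$-close to $\vec\mu$. They observe that different parameters can generate the same samples, and so their final guarantee concerns only the noisy distribution. To our knowledge, it has not been asked how accurate a *single* estimate of $\vec\mu$ can be, or how many samples it needs.

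### 1.1 Our results

For $s>0$ we measure the error of an estimate $\hat\mu$ by
$$\mathrm{err}_s=\sum_{i=1}^n|\hat\mu_i-\mu_i|^s .$$
An estimator *achieves* an error bound if it meets the bound with probability at least $2/3$ for every $\pi$ and $\vec\mu$ as above.

A population of size $k$ can imitate the noise on $\lfloor\log k\rfloor$ coordinates. So when $n\ge\log k$, the best possible guarantee is $\mathrm{err}_s=O(\log k)$ (Claim 2.2). This guarantee implies, for all $\varepsilon$ at once, that all but $O(\varepsilon^{-s}\log k)$ parameters are correct to within $\varepsilon$. It gets stronger as $s$ decreases. Define
$$\beta(s)=\begin{cases}1/2 & s\ge 2,\\ 1 & 1\le s<2,\\ 2/s & 0<s<1.\end{cases}$$

**Theorem 1.1 (Main theorem).** *Fix $\mu\in(0,1)$ and $s,\delta>0$.*

1. *There is an estimator which achieves $\mathrm{err}_s=O(\log k)$ from $k^{\beta(s)+\delta}\,\mathrm{poly}(n)$ samples.*
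2. *For every $C$ there is a $C'$ such that, if $k\ge C'$ and $n\ge C'\log k$, no estimator achieves $\mathrm{err}_s\le C\log k$ from $k^{\beta(s)-\delta}$ samples. This holds even if $\mu_1=\dots=\mu_n$ is promised.*

The exponent jumps twice, from $1/2$ to $1$ and from $1$ to $2$. The effect is easiest to see when only one number is unknown.

**Corollary 1.2.** *Suppose that $\mu_1=\dots=\mu_n$. Let $k\to\infty$ with $n=k^{o(1)}$ and $R:=(\log k)/n\to0$. For fixed $\alpha>0$, the smallest error with which the common parameter can be estimated from $k^\alpha$ samples is as follows.*

| Range | $\alpha<1/2$ | $1/2<\alpha<1$ | $1<\alpha<2$ | $\alpha\ge2$ |
|---|---|---|---|---|
| Error | $\Theta(1)$ | $\Theta(\sqrt R)$ | $\Theta(R)$ | $R^{\alpha/2+o(1)}$ |

For example, going from $k^{0.51}$ to $k^{0.99}$ samples improves the error by at most a constant factor. The same is true of going from $k^{1.01}$ to $k^{1.99}$.

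These are results about sample complexity. Unless stated otherwise, our estimators use exhaustive search.

### 1.2 Proof overview

Each range of $s$ has its own estimator. After about $\sqrt k$ samples, some pairs of samples share a hidden string. We cannot identify these pairs, but in expectation they agree at least as often as any other pair, in every coordinate. This one-sided information turns out to be enough.

**Theorem 1.3.** *For all $n,N\ge1$ and $k\ge2$, the smallest $\mathrm{err}_2$ achievable from $N$ samples is*
$$\Theta\left(\min\left\{n,\ \log k+\frac nN+\frac{nk}{N^2}\right\}\right).$$
*A polynomial time estimator achieves the upper bound with $\sqrt{n\log k}$ in place of $\log k$.*

Thus $O(\sqrt{nk}+n)$ samples reach the identifiability limit. This is $o(k)$ whenever $n=o(k)$.

After about $k$ samples we can cluster. On every set of coordinates, the optimal $k$-median cost per sample is within $O(\log k)$ of the average number of flips.

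**Theorem 1.4.** *From $N$ samples one can achieve $\mathrm{err}_1=O(\log k+nk/N+n/\sqrt N)$.*

To go further we look for events which almost never happen. We construct a decoder whose errors, with very high probability, form one of $k^{1+\delta}$ small sets. Every large set of coordinates then has a small subset on which the decoder is almost never entirely wrong. If we remove too little noise from the samples, this missing error pattern reappears.

**Theorem 1.5.** *Fix $s\in(0,1)$ and $\delta>0$. From $k^{2/s+\delta}\,\mathrm{poly}(n)$ samples one can achieve $\mathrm{err}_s=O(\log k)$.*

For the lower bounds, consider two random populations $\pi_0,\pi_1$, each having support size at most $k$ with probability at least $0.99$. In experiment $b\in\{0,1\}$ we draw $\pi_b$ once, and then take $N$ samples with all noise parameters equal to $\mu+b\varepsilon$. We say that $N$ samples *cannot detect* $\varepsilon$ if $\pi_0,\pi_1$ can be chosen so that the two sequences of samples have statistical distance at most $0.1$.

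**Theorem 1.6.** *Fix $s\in(0,1]$ and $\delta>0$. There is a $c>0$ such that, for $k\ge1/c$ and $0<\varepsilon\le c$, $N$ samples cannot detect $\varepsilon$ in each of the following cases:*

- *(a) $N\le\sqrt k/10$.*
- *(b) $N\le k^{1-\delta}$ and $n\varepsilon^2\le c\log k$.*
- *(c) $N\le k^{2/s-\delta}$ and $n\varepsilon^s\le c\log k$.*

In (b), the population consists of $k$ draws of the missing noise. The second moment of the likelihood ratio is controlled by the 2-core of a subcritical random graph. In (c), both populations are averages of nearly $k^{1/s}$ product distributions on small random subcubes. The subcubes overlap so much that their union has at most $k$ points.

### 1.3 Open problems

The main question left open is computational. Can $\mathrm{err}_2=O(\log k)$ be achieved from $\sqrt k\,\mathrm{poly}(n)$ samples in quasi-polynomial time? We also do not know the optimal dependence on $n$ for $s<2$, or the shape of the transitions near $k$ and $k^2$ samples.

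## 2 Preliminaries

### 2.1 Noisy distributions

Throughout, $k\ge2$ and $\log$ has base two. Hidden constants may depend on the fixed parameters, such as $\mu,s,\delta$. Estimators know $n,k,\mu$, and we clip their estimates to $[\mu,1]$. If an estimator searches for an object which does not exist, its output is arbitrary.

For $A\subseteq[n]$, let $d_A$ be the Hamming distance on the coordinates in $A$, and let $d=d_{[n]}$. For a set of strings $W$, let $d_A(x,W)=\min_{w\in W}d_A(x,w)$. The next claim is a version of the nearest neighbor filter of [LZ15].

**Claim 2.1.** *Let $x$ be a noisy copy of $v$, let $A\subseteq[n]$, and let $1\le|W|\le k$. Then*
$$\mathbb E\,e^{\mu(d_A(x,v)-d_A(x,W))}\le k\,e^{-\mu^2d_A(v,W)/2}.$$
*Hence, for every real $\tau$,*
$$\Pr[d_A(x,W)\le d_A(x,v)+\tau]\le k\,e^{\mu\tau-\mu^2d_A(v,W)/2}.$$

*Proof.* The difference $d_A(x,v)-d_A(x,w)$ is a sum of $d_A(v,w)$ independent signs, each of mean at most $-\mu$. By Hoeffding's lemma, each such sign $Y$ has $\mathbb Ee^{\mu Y}\le e^{-\mu^2/2}$. Sum over $w\in W$, and apply Markov's inequality for the second part. □

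**Claim 2.2.** *Let $\ell=\min\{n,\lfloor\log k\rfloor\}$. No estimator achieves $\mathrm{err}_s<\frac\ell2\left(\frac{1-\mu}2\right)^s$, from any number of samples.*

*Proof.* Take the point mass at $0^n$, with all parameters equal to $\mu$. The same samples arise from a population of size $2^\ell$ whose first $\ell$ bits are independent with mean $(1-\mu)/2$, if we set $\mu_1=\dots=\mu_\ell=1$. The errors of any estimate under these two descriptions sum to at least $\ell((1-\mu)/2)^s$. □

### 2.2 Sparse partitions

We use the ball carving argument of Awerbuch and Peleg [AP90] and Linial and Saks [LS93], in the following form. A proof is in the appendix.

**Lemma 2.3.** *Let $W\subseteq\{0,1\}^n$ have size at most $k$, let $\rho>0$, and let $L\ge1$ be an integer. There is a map $\psi:W\to W$ such that:*

1. *$d(c,\psi(c))\le2L\rho$ for all $c\in W$.*
2. *For each $v\in\{0,1\}^n$, the map $\psi$ takes at most $1+k^{1/L}\ln k$ values on $\{c\in W:d(v,c)\le\rho\}$.*

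### 2.3 Previous work: estimating a noise level

The method of [LZ17] guesses a small set of coordinates which isolates a dominant string, together with the noise on that set. It then inverts the noise on the set, as in [WY16]. We use such local inversion in Section 3.3, but we do not isolate any string.

The other close results concern Gaussian noise with a single unknown variance. Acharya et al. [AJOS14] estimate the variance of a mixture of $k$ spherical Gaussians from the closest pair among $k+1$ samples. Section 3.1 extends this idea to $n$ different parameters and fewer samples. Wu and Yang [WuY20] find optimal rates for univariate mixtures with a fixed number of components. Shen [She26] studies estimation from one observation, and proves a lower bound given by the covering complexity of the signal divided by the dimension. This ratio is analogous to our $R$.

Discontinuous sample exponents are also known for estimating Rényi entropy [AOST17]. Our lower bounds use two standard methods: the second moment method (see [IS03]) and priors with matching moments (see [LNS99; WuY19]).

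## 3 Recovering the noise parameters

We denote the samples by $x^1,\dots,x^N$ and their hidden strings by $v^1,\dots,v^N$.

### 3.1 Recovery from collisions

We prove the upper bounds in Theorem 1.3. The bound $\mathrm{err}_2\le n$ is trivial, so assume $N\ge C_0\sqrt k$ for a large constant $C_0$. A *matching* is a set of disjoint pairs in $[N]$. It is *true* if $v^a=v^b$ for each of its pairs $\{a,b\}$.

**Claim 3.1.** *There are an integer $M=\Omega(\min\{N,N^2/k\})$ and a family $\mathcal F$ of at most $(3k)^{2M}$ matchings of size $M$, depending only on $N$ and $k$, such that $\mathcal F$ contains a true matching with probability at least $0.9$.*

*Proof.* If $N\le3k$, take all matchings of size $\lceil c_0N^2/k\rceil$ and apply the birthday bound of Claim A.1. Otherwise, form $\lfloor N/3k\rfloor$ disjoint blocks of $3k$ samples, and take the matchings which consist of $k$ pairs inside each block. Pairing equal hidden strings in a block leaves at most $k$ samples unpaired, so one of these matchings is true. □

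Let $\nu_i=\mu_i^2$. For $P\in\mathcal F$ define $z^P\in\mathbb R^n$ by
$$z^P_i=\frac1M\sum_{\{a,b\}\in P}(-1)^{x_i^a+x_i^b}.$$
Condition on hidden strings for which a true matching $P_0\in\mathcal F$ exists. Each summand has mean $\pm\nu_i$. So
$$z^P=\nu-h^P+\xi^P,$$
where $h^P\in[0,2]^n$ is deterministic and $h^{P_0}=0$. The coordinates of $\xi^P$ are independent, and each is a centered average of $M$ independent signs.

Hoeffding's lemma gives $\mathbb Ee^{\lambda\xi_i^P}\le e^{\lambda^2/2M}$. Averaging over a centered Gaussian $\lambda$ of variance $M/2$ gives $\mathbb Ee^{M(\xi_i^P)^2/4}\le\sqrt2$. By Markov's inequality and a union bound, with probability at least $0.9$, all $P\in\mathcal F$ satisfy
$$\|\xi^P\|_2^2\le\rho^2:=\frac{4(n+\ln(10|\mathcal F|))}M=O\left(\log k+\frac nM\right).$$

Write $u_+$ for the coordinatewise positive part of $u$. Call $y\in[\mu^2,1]^n$ *consistent* if

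- $\|(z^P-y)_+\|_2\le\rho$ for every $P\in\mathcal F$, and
- $\|z^P-y\|_2\le\rho$ for some $P\in\mathcal F$.

The vector $\nu$ is consistent. Suppose that $y,y'$ are both consistent, and let $P$ witness the second condition for $y$. Then
$$\|(y-y')_+\|_2\le\|y-z^P\|_2+\|(z^P-y')_+\|_2\le2\rho.$$
By symmetry, $\|y-y'\|_2^2\le8\rho^2$. The estimator finds a consistent $y$ and outputs $\hat\mu_i=\sqrt{y_i}$. Since $|\hat\mu_i-\mu_i|\le|y_i-\nu_i|/(2\mu)$, it achieves $\mathrm{err}_2=O(\rho^2)$, as required.

For the efficient estimator, choose $P\in\mathcal F$ which maximizes $\sum_iz_i^P$. This amounts to finding maximum weight matchings of a prescribed size. By Hoeffding's inequality and a union bound, with probability at least $0.9$ we have $|\sum_i\xi_i^{P'}|\le\tau$ for all $P'\in\mathcal F$, where $\tau=O(\sqrt{n\log k})$. Comparing $P$ with $P_0$ gives $\|h^P\|_1\le2\tau$, and so $\|h^P\|_2^2\le4\tau$. Therefore $\|z^P-\nu\|_2^2\le8\tau+2\rho^2$. Clip $z^P$ to $[\mu^2,1]^n$ and take square roots. □

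### 3.2 Recovery from clustering

**Theorem 1.4 (restated).** *From $N$ samples one can achieve $\mathrm{err}_1=O(\log k+nk/N+n/\sqrt N)$.*

*Proof.* Let $f_i$ be the unobserved fraction of samples in which bit $i$ was flipped. For each $A\subseteq[n]$ compute
$$F(A)=\min_{1\le|W|\le k}\frac1N\sum_jd_A(x^j,W).$$
Taking $W=V$ shows that $F(A)\le\sum_{i\in A}f_i$. For fixed $A$ and $W$, Claim 2.1 gives
$$\mathbb E\exp\Big(\mu\sum_j\big(d_A(x^j,v^j)-d_A(x^j,W)\big)\Big)\le k^N.$$
There are at most $2^{n+nk}$ pairs $(A,W)$. So with probability at least $0.9$,
$$F(A)\le\sum_{i\in A}f_i\le F(A)+\rho\quad\text{for all }A,\qquad\text{where }\rho:=\frac{\ln(10\cdot2^{n+nk}k^N)}{\mu N}.$$

Find any vector $\hat f$ which satisfies these inequalities, and output $\hat\mu_i=1-2\hat f_i$. Using the set $A=\{i:\hat f_i>f_i\}$ and its complement, we get $\|\hat f-f\|_1\le2\rho=O(\log k+nk/N)$. Finally, $\mathbb E\sum_i|1-2f_i-\mu_i|\le n/\sqrt N$, and Markov's inequality completes the proof. □

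### 3.3 Recovery from missing patterns

We first prove a version of Theorem 1.5 for a single accuracy $\varepsilon$.

**Lemma 3.2.** *Fix $s\in(0,1)$ and an integer $L\ge1$, and let $0<\varepsilon\le1/2$. From $k^{(2/s)(1+2/L)}\,\mathrm{poly}(n/\varepsilon)$ samples one can find, with probability at least $1-\varepsilon/10$, a vector $b$ such that $|b_i-\mu_i|<\varepsilon$ for all but $O(\varepsilon^{-s}\log(k/\varepsilon))$ coordinates.*

Set
$$Q=k(1+k^{1/L}\ln k)=O(k^{1+2/L}),\qquad B=\frac2{\mu\varepsilon}.$$
Let $t$ be the least integer with $B^{st}>Q$, and let $\eta=(\varepsilon/2)^t/5$. Then
$$t=O(\log k),\qquad \mu^{-t}/\eta=5B^t\le5BQ^{1/s},\qquad\log(1/\eta)=O(\log(k/\varepsilon)).\tag{1}$$

The first step is to locate the population roughly.

**Claim 3.3.** *There is a $\Delta=O(\log(k/\eta))$ for which the following holds. From $O((nk+\log(1/\varepsilon))/\eta)$ samples one can find, with probability at least $1-\varepsilon/20$, a set $W$ of at most $k$ strings with $\Pr_{v\sim\pi}[d(v,W)>\Delta]\le\eta$.*

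*Proof.* Let $\tau=\ln(10k/\eta)/\mu$ and $\Delta=4\tau/\mu$. All sets in this proof are nonempty and have size at most $k$. Say that $W'$ *beats* $W$ on $x$ if $d(x,W')\le d(x,W)-\tau$.

By Claim 2.1, a fixed $W'$ beats $V$ on a random sample with probability at most $ke^{-\mu\tau}=\eta/10$. Next, suppose that $d(v,W)>\Delta$. By the same claim, $V$ fails to beat $W$ on a noisy copy of $v$ with probability at most $ke^{\mu\tau-\mu^2\Delta/2}=\eta/10$. So if $W$ violates the conclusion, then $V$ beats it on a random sample with probability at least $\eta/2$.

Output a set $W$ such that no single $W'$ beats it on more than an $\eta/4$ fraction of the samples. By the Chernoff bound and a union bound over at most $2\cdot2^{nk}$ events, $V$ qualifies and no violating set does. □

Fix such a $W$. Let $\rho=t+2(\mu\Delta+\ln(k/\eta))/\mu^2$, and take $\psi$ from Lemma 2.3. For $S\subseteq[n]$ of size $t$, let $c_S(x)$ be the element of $W$ nearest to $x$ on the coordinates outside $S$, with ties broken lexicographically. Our decoder is
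$$g_S(x)=\psi(c_S(x)).$$
It does not read the bits of $x$ in $S$. Its *error set* on a sample $x$ with hidden string $v$ is $\{i:g_S(x)_i\ne v_i\}$. The purpose of $\psi$ is to reduce the number of likely error sets from $k^2$ to $Q$, which saves a factor of two in the exponent. Put
$$w=(2L+1)\rho,\qquad m=\lceil wB^s\rceil=O(\varepsilon^{-s}\log(k/\varepsilon)).$$
Note that $t\le m$. We may assume $m\le n$, since otherwise Lemma 3.2 is trivial.

**Claim 3.4.** *Every $A\subseteq[n]$ of size $m$ has a subset $S$ of size $t$ such that the error set of $g_S$ contains $S$ with probability at most $2\eta$.*

*Proof.* Let $\mathcal E$ consist of the sets $\{i:\psi(c)_i\ne v_i\}$, over all $v\in V$ and $c\in W$ with $d(v,c)\le\rho$. By Lemma 2.3, $\mathcal E$ has at most $Q$ members, each of size at most $w$. A random $t$-subset of $A$ lies in a given member with probability at most $(w/m)^t\le B^{-st}<1/Q$. So some $t$-subset $S$ of $A$ lies in no member of $\mathcal E$.

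It remains to show that $d(v,c_S(x))\le\rho$ except with probability $2\eta$. Except with probability $\eta$ we have $d(v,W)\le\Delta$. Fix such a $v$, and let $W'=\{c\in W:d(v,c)>\rho\}$ and $\bar S=[n]\setminus S$. If $c_S(x)\in W'$, then
$$d_{\bar S}(x,W')=d_{\bar S}(x,W)\le d_{\bar S}(x,v)+\Delta.$$
Since $d_{\bar S}(v,W')\ge\rho-t$, Claim 2.1 bounds the probability of this by $ke^{\mu\Delta-\mu^2(\rho-t)/2}=\eta$. □

For a candidate noise vector $a\in[\mu,1]^n$ and a set $S$ of size $t$, define
$$\Phi_S(a)=\mathbb E_x\prod_{i\in S}\frac12\left(1-\frac{(-1)^{x_i+g_S(x)_i}}{a_i}\right).$$

**Claim 3.5.** *The value $\Phi_S(\vec\mu)$ is the probability that the error set of $g_S$ contains $S$. If $a_i\ge\mu_i+\varepsilon$ for all $i\in S$, then $\Phi_S(a)\ge5\eta$.*

*Proof.* Condition on $v$ and on the bits of $x$ outside $S$. This fixes $g_S(x)$. The bits in $S$ remain independent, with $\mathbb E(-1)^{x_i}=\mu_i(-1)^{v_i}$. Hence
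$$\Phi_S(a)=\mathbb E\prod_{i\in S}\frac12\left(1-\frac{\mu_i}{a_i}(-1)^{v_i+g_S(x)_i}\right).$$
If $a_i=\mu_i$, the $i$-th factor is the indicator of an error in coordinate $i$. If $a_i\ge\mu_i+\varepsilon$, it is at least $(a_i-\mu_i)/(2a_i)\ge\varepsilon/2$. □

Let $\hat\Phi_S$ be the empirical version of $\Phi_S$ on fresh samples. The product being averaged is bounded by $\mu^{-t}$ in absolute value. Also, $\hat\Phi_S-\Phi_S$ is multilinear in the variables $1/a_i$, so its absolute value is maximized when each $a_i\in\{\mu,1\}$. Apply Hoeffding's inequality to these at most $(2n)^t$ cases. With
$$O\big(\mu^{-2t}\eta^{-2}(t\log(2n)+\log(1/\varepsilon))\big)$$
samples, we get $|\hat\Phi_S(a)-\Phi_S(a)|\le\eta$ for all $S$ and $a$, with probability at least $1-\varepsilon/20$.

Call $a\in[\mu,1]^n$ *admissible* if every $m$-subset of $[n]$ contains a $t$-subset $S$ with $\hat\Phi_S(a)\le3\eta$. Say that $a$ *exceeds* $b$ if $a_i\ge b_i+\varepsilon$ in at least $m$ coordinates.

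**Algorithm: Recover-Noise-At-One-Scale**

- **Input:** Samples from $\sigma(\pi,\vec\mu)$ and an accuracy $\varepsilon$.
- **Output:** A vector which is $\varepsilon$-close to $\vec\mu$ outside $2m$ coordinates.

1. Find $W$ by Claim 3.3, and $\psi$ by Lemma 2.3.
2. Compute the functions $\hat\Phi_S$ from fresh samples.
3. Output an admissible $b$ which no admissible vector exceeds.

*Proof of Lemma 3.2.* By Claims 3.4 and 3.5, $\vec\mu$ is admissible. If $a$ exceeds $\vec\mu$, then there is an $m$-set in which every $t$-subset has $\hat\Phi_S(a)\ge4\eta$, so $a$ is not admissible. Thus $\vec\mu$ is a legal choice in step 3.

Now let $b$ be any legal choice. It does not exceed $\vec\mu$, because it is admissible. It is not exceeded by $\vec\mu$, because $\vec\mu$ is admissible. So $|b_i-\mu_i|<\varepsilon$ outside $2m$ coordinates.

By (1), step 1 uses $kQ^{1/s}\,\mathrm{poly}(n/\varepsilon)$ samples and step 2 uses $Q^{2/s}\,\mathrm{poly}(n/\varepsilon)$. Since $k\le Q^{1/s}$, the lemma follows. □

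*Proof of Theorem 1.5.* Choose $s'<s$ and $L$ with $(2/s')(1+2/L)\le2/s+\delta$, and let $J=\lceil(\log n)/s\rceil+1$. Apply Lemma 3.2 with exponent $s'$ and $\varepsilon=2^{-j}$, for $j=1,\dots,J$. With probability at least $0.9$ we obtain vectors $b^j$ such that, for every $j$, the vector $\vec\mu$ is within $2^{-j}$ of $b^j$ outside $m_j=O(2^{js'}(j+\log k))$ coordinates.

Output any $\hat\mu\in[\mu,1]^n$ with this same property. Then $|\hat\mu_i-\mu_i|>2^{1-j}$ in at most $2m_j$ coordinates, and so
$$\mathrm{err}_s\le n2^{(1-J)s}+\sum_{j=1}^J2m_j2^{(2-j)s}=O(\log k).\qquad\square$$

## 4 Lower bounds

We prove the three parts of Theorem 1.6 in turn. We may assume $\delta<1$ and $\varepsilon\le(1-\mu)/2$. Define $q$ by
$$(\mu+\varepsilon)(1-2q)=\mu,$$
so that $q\le\varepsilon/(2\mu)$. Noise with parameter $\mu$ is the same as a flip with probability $q$, followed by noise with parameter $\mu+\varepsilon$.

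In Sections 4.1 and 4.2 we use populations which are uniform on a list of $k$ random strings, possibly with repetitions. The *label* of a sample is the position in the list from which it was drawn.

### 4.1 Fewer than $\sqrt k$ samples

Let the list consist of independent uniform strings. If $N\le\sqrt k/10$, the labels are distinct with probability at least $0.99$. In that case the samples are independent and uniform, whatever the noise. This proves Theorem 1.6(a).

The same population gives the lower bound in Theorem 1.3. For arbitrary $N$, let $M=\min\{N,N^2/k\}$ and $\varepsilon=c/\sqrt{1+M}$, where $c$ is a small constant. Choose the $\mu_i$ independently and uniformly from $\{\mu,\mu+\varepsilon\}$. Let $Z$ count the samples whose label is repeated, so that $\mathbb EZ\le M$.

Fix $i$. Reveal the labels, all other coordinates, and the strings whose labels are repeated. The samples with unique labels have independent uniform $i$-th bits. So the only information about $\mu_i$ consists of $Z$ independent noise bits. By Pinsker's inequality, the two values of $\mu_i$ give statistical distance $O(\varepsilon\,\mathbb E\sqrt Z)\le0.1$.

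Hence any estimator has $|\hat\mu_i-\mu_i|\ge\varepsilon/2$ with probability at least $0.45$. The fraction of such coordinates is therefore at least $0.1$ with probability at least $0.35>1/3$. In that case $\mathrm{err}_2=\Omega(n/(1+M))$. Together with Claim 2.2, this completes the proof of Theorem 1.3. □

### 4.2 Fewer than $k$ samples

We prove Theorem 1.6(b). Let $\pi_0$ be the point mass at $0^n$, so that in experiment 0 all observed bits are independent with mean $p=(1-\mu)/2$. Let $\pi_1$ be uniform on a list of $k$ strings whose bits are independent with mean $q$.

Let $r=\lceil1/\delta\rceil$. Some label occurs more than $r$ times with probability at most $k(N/k)^{r+1}\le k^{-\delta}$. We condition experiment 1 on this not happening, which changes it by at most $k^{-\delta}$ in statistical distance. It suffices to show that its $\chi^2$ divergence from experiment 0 tends to zero as $k\to\infty$.

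Put $\lambda=1/\sqrt{p(1-p)}$ and $\phi(x)=\lambda(x-p)$. In experiment 0, $\phi$ of each bit has mean $0$ and variance $1$. In experiment 1, a noisy copy of a hidden bit $u$ has mean $p+(\mu+\varepsilon)(u-q)$. Its likelihood ratio is therefore $1+\xi\phi(x)$, where $\xi=\lambda(\mu+\varepsilon)(u-q)$. Note that $\mathbb E\xi=0$, and that $|\mathbb E\xi^j|\le\lambda^jq$ for $j\ge2$.

Given the labels $\ell:[N]\to[k]$, the $n$ coordinates are independent. The $N$ bits $z_1,\dots,z_N$ observed in one coordinate have likelihood ratio
$$\Lambda_\ell(z)=\mathbb E\prod_{j=1}^N\big(1+\xi_{\ell(j)}\phi(z_j)\big),$$
where $\xi_1,\dots,\xi_k$ are independent copies of $\xi$. Thus $1+\chi^2=\mathbb E\langle\Lambda_\ell,\Lambda_{\ell'}\rangle^n$, where $\ell,\ell'$ are independent conditioned labelings and the inner product is taken in experiment 0.

Let $G$ be the bipartite multigraph on $k+k$ vertices whose $j$-th edge joins $\ell(j)$ to $\ell'(j)$. Its degrees are at most $r$. By orthonormality of the products of the $\phi(z_j)$,
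$$\langle\Lambda_\ell,\Lambda_{\ell'}\rangle=\sum_{S\subseteq E(G)}\ \prod_{a\in V(G)}\mathbb E\,\xi^{\deg_S(a)}.$$
A term vanishes if $S$ has a vertex of degree one. So only subsets of the 2-core of $G$ contribute, where the 2-core is the largest subgraph of minimum degree at least two. Let $Z$ be its number of vertices.

A set $S$ which touches $j$ vertices contributes at most $(\lambda^rq)^j$. At most $2^{rj}$ connected edge sets touch $j$ vertices including a given one. Indeed, such a set is specified by exploring it from that vertex and recording which edges it uses at each vertex reached. Splitting $S$ into connected components, each with at least two vertices, we get for small $c$
$$0\le\langle\Lambda_\ell,\Lambda_{\ell'}\rangle\le\exp\Big(Z\sum_{j\ge2}\big((2\lambda)^rq\big)^j\Big)\le\exp\big(2(2\lambda)^{2r}q^2Z\big).$$
Since $n\varepsilon^2\le c\log k$, the $n$-th power of this is at most $k^{\delta Z/2}$ when $c$ is small.

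A 2-core with $j$ vertices has at least $j$ edges. So for unconditioned labelings,
$$\Pr[Z=j]\le\binom{2k}j\binom Nj\left(\frac jk\right)^{2j}\le(2e^2k^{-\delta})^j.$$
It follows that
$$1+\chi^2\le(1-k^{-\delta})^{-2}\Big(1+\sum_{j\ge2}(2e^2k^{-\delta/2})^j\Big)=1+o(1).\qquad\square$$

### 4.3 Fewer than $k^{2/s}$ samples

We prove Theorem 1.6(c). Set
$$K=\lceil k^{1/s-\delta/4}\rceil,\qquad r=\left\lceil\frac2\delta\left(\frac1s+2\right)\right\rceil,\qquad D=2r-1.$$
Then $N/K^2\le k^{-\delta/2}$. Claim A.2 gives random variables $Y_0\in[q,1/2]$ and $Y_1\in[0,1/2]$ with the same first $D$ moments, such that $\Pr[Y_0\ne q]$ and $\Pr[Y_1\ne0]$ are at most some $\gamma=O(q)$.

Let $\mathrm{Ber}(y)$ be the product distribution with mean vector $y$. Let $P_y$ be $\mathrm{Ber}(y)$ after noise with parameter $\mu+\varepsilon$. In experiment $b$, draw vectors $y^1,\dots,y^K$ whose entries are independent copies of $Y_b$. Define
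$$\pi_0=\frac1K\sum_{a=1}^K\mathrm{Ber}\left(\frac{y^a-q\mathbf 1}{1-2q}\right),\qquad\pi_1=\frac1K\sum_{a=1}^K\mathrm{Ber}(y^a).$$
By the definition of $q$, the noisy distribution is $\frac1K\sum_aP_{y^a}$ in both experiments. Only the law of the vectors $y^a$ differs.

**Claim 4.1.** *Each of $\pi_0,\pi_1$ has support size at most $k$ with probability at least $0.99$.*

*Proof.* In each component, each coordinate has nonzero mean with probability at most $\gamma$, independently. So a string of Hamming weight $j$ is in the support with probability at most $\min\{1,K\gamma^j\}\le(K\gamma^j)^s$. The expected support size is therefore at most
$$K^s(1+\gamma^s)^n\le2k^{1-s\delta/4}e^{n\gamma^s}.$$
Since $n\varepsilon^s\le c\log k$, this is at most $2k^{1-s\delta/8}$ for small $c$. Apply Markov's inequality. □

**Claim 4.2.** *The two sequences of $N$ samples have statistical distance at most $6/k$.*

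*Proof.* We change the laws of $y^1,\dots,y^K$ one at a time. Consider one step, and call the changing vector $y$. Condition on the other $K-1$ vectors $y'$, and let $\bar P$ be the average of their distributions $P_{y'}$. The noisy distribution is $\bar P\cdot(1+f)$, where $f=(P_y/\bar P-1)/K$ has mean zero under $\bar P$.

Relative to $\bar P^{\otimes N}$, the samples have density
$$\prod_{j=1}^N(1+f(x^j))=\sum_{d=0}^Ne_d,$$
where $e_d$ is the $d$-th elementary symmetric polynomial in the values $f(x^j)$. The $e_d$ are orthogonal in $L^2(\bar P^{\otimes N})$, and
$$\|e_d\|_2^2\le\kappa^d/d!,\qquad\text{where }\kappa:=N\,\mathbb E_{\bar P}f^2.$$

Since $P_y(x)$ is multilinear in $y$, the sum $\sum_{d\le D}e_d$ has degree at most $D$ in each $y_i$. Its average over $y$ is thus the same under both laws. The remainder $H=\sum_{d>D}e_d$ always satisfies $\|H\|_1\le3\kappa^r$:

- If $\kappa\le1$, then $\|H\|_2\le\kappa^r$.
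- If $\kappa>1$, then $\|H\|_1\le1+\|\sum_{d\le D}e_d\|_2\le1+\sqrt e\,\kappa^r$, because the full density has $L^1$ norm one.

So this step costs statistical distance at most $3\,\mathbb E\kappa^r$. Here the expectation is over all $K$ vectors, and we take the larger value among the two laws of $y$.

The coordinate means of each $P_{y'}$ lie in $[(1-\mu)/4,1/2]$. Computing coordinate by coordinate gives
$$\sum_x\frac{P_y(x)^2}{P_{y'}(x)}\le e^{\lambda\|y-y'\|_2^2},\qquad\text{where }\lambda=\frac8{1-\mu}.$$
By convexity of $u\mapsto1/u$ and of $u\mapsto u^r$,
$$\kappa^r\le\left(\frac N{K^2}\right)^r\frac1{K-1}\sum_{y'}e^{r\lambda\|y-y'\|_2^2}.$$
Both $y_i$ and $y_i'$ lie in $\{0,q\}$ except with probability $2\gamma$. Hence $\mathbb Ee^{r\lambda(y_i-y_i')^2}=1+O(q)$. By independence, each exponential in the sum has expectation $e^{O(nq)}$. This is at most $k$ for small $c$, since $n\varepsilon\le n\varepsilon^s\le c\log k$.

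Summing over the $K$ steps gives a total distance of at most $3Kk^{1-r\delta/2}\le6/k$. □

This completes the proof of Theorem 1.6.

### 4.4 The full theorem

*Proof of Theorem 1.1.* Since $\mathrm{err}_s$ is nonincreasing in $s$, the first part follows from Theorems 1.3, 1.4 and 1.5.

For the second part, suppose that all parameters are equal and $\mathrm{err}_s<\frac n2(\varepsilon/2)^s$. Then the median of the $\hat\mu_i$ has error less than $\varepsilon/2$. An estimator which achieves this bound identifies each of the two experiments with probability at least $0.99\cdot\frac23$. That is impossible at statistical distance $0.1$. So it suffices to find an undetectable $\varepsilon$ for which $n\varepsilon^s/\log k$ tends to infinity with $n/\log k$.

- For $s\ge2$, use Theorem 1.6(a) with $\varepsilon=c$.
- For $1\le s<2$, use Theorem 1.6(b) with $\varepsilon=(c\log k/n)^{1/2}$.
- For $s<1$, choose $s'\in(s,1]$ with $2/s'\ge2/s-\delta/2$. Use Theorem 1.6(c) with parameters $s'$ and $\delta/2$, and with $\varepsilon=(c\log k/n)^{1/s'}$. □

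*Proof of Corollary 1.2.* If $\mathrm{err}_s=O(\log k)$, then the median estimate has error $O(R^{1/s})$. For the upper bounds, apply Theorem 1.1 with $s=2$ when $\alpha>1/2$, with $s=1$ when $\alpha>1$, and with any $s\in(2/\alpha,1)$ when $\alpha>2$.

The four lower bounds follow, in order, from Theorem 1.6(a), from (b), from (c) with $s=1$, and from (c) with any $s<2/\alpha$. □

## A Technical claims

*Proof of Lemma 2.3.* We define $\psi$ in phases. At the start of a phase, all points on which $\psi$ is undefined are *available*. Pick an available point $c$, and let $U_j$ be the set of available points within distance $2j\rho$ of $c$. Since $|U_0|=1$ and $|U_L|\le k$, some $j<L$ has $|U_{j+1}|\le k^{1/L}|U_j|$. Set $\psi=c$ on the cluster $U_j$, and make all of $U_{j+1}$ unavailable. Repeat until no point is available, which ends the phase.

The first property is immediate. Each phase handles at least a $k^{-1/L}$ fraction of the remaining points, so there are at most $1+k^{1/L}\ln k$ phases. Two clusters from the same phase are at distance more than $2\rho$. Hence a ball of radius $\rho$ meets at most one cluster per phase. □

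**Claim A.1.** *There are absolute constants $c_0,C_0>0$ for which the following holds. If $C_0\sqrt k\le N\le3k$, then with probability at least $0.9$, a sample of size $N$ from a distribution on $k$ points contains at least $c_0N^2/k$ disjoint pairs of equal points.*

*Proof.* Take instead a Poisson number of draws with mean $N/2$. This number exceeds $N$ with probability $O(1/N)$. The counts $X_v$ are now independent Poisson variables, whose means $\lambda_v$ sum to $N/2$. The number of disjoint pairs is $Y=\sum_v\lfloor X_v/2\rfloor$.

We have $\mathbb E\lfloor X_v/2\rfloor=g(\lambda_v)$, where
$$g(\lambda)=\frac{2\lambda-1+e^{-2\lambda}}4=\Theta(\min\{\lambda,\lambda^2\}).$$
As $g$ is convex, $\mathbb EY\ge k\,g(N/2k)=\Omega(N^2/k)$. The variance of $\lfloor X_v/2\rfloor$ is at most $\mathbb EX_v(X_v-1)=\lambda_v^2$, and it is $O(\lambda_v)$ when $\lambda_v\ge1$. So $\mathrm{Var}\,Y=O(\mathbb EY)$, and Chebyshev's inequality proves the claim for large $C_0$. □

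**Claim A.2.** *For every integer $D\ge1$ there is a constant $C_D$ for which the following holds. If $0<q\le1/C_D$, then there are random variables $Y_0\in[q,1/2]$ and $Y_1\in[0,1/2]$ with the same first $D$ moments, such that $\Pr[Y_0\ne q]\le C_Dq$ and $\Pr[Y_1\ne0]\le C_Dq$.*

*Proof.* Let $u_j=j/(2D)$ for $j=0,\dots,D$. Lagrange interpolation gives coefficients $\alpha_j$ such that $f(q)=\sum_j\alpha_jf(u_j)$ for every polynomial $f$ of degree at most $D$. For $j\ge1$, the coefficient $\alpha_j$ is a fixed polynomial in $q$ which vanishes at $0$. Hence $\sum_{j\ge1}|\alpha_j|=O_D(q)$. For small $q$ we also have $\alpha_0>0$ and $q\le u_1$.

Write $[u]$ for the unit mass at $u$. The two positive measures
$$[q]+\sum_{\alpha_j<0}|\alpha_j|\,[u_j]\qquad\text{and}\qquad\sum_{\alpha_j>0}\alpha_j\,[u_j]$$
have the same moments of orders $0,\dots,D$, and their common mass is at least one. Normalizing them gives the laws of $Y_0$ and $Y_1$. □
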